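# Eigenvalues and Higher-Order Self-Concordance of Optimal Barriers for Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what replaces the eigenvalues of semidefinite programming when a homogeneous cone of rank $r\ge2$ carries the optimal barrier of Güler and Tunçel [1], or the dual barrier computed by Shevchenko [2]. We show that eigenvalues still exist. Their multiplicities may be negative, but the proper partial sums of the multiplicities lie between $1$ and $r-1$. It follows that both barriers satisfy $|D^kF|\le (k-1)!\,(D^2F)^{k/2}$ for every $k\ge3$ and are 3-regular in the sense of Nesterov and Nemirovskii. We find the best constants for every order and rank. Estimates of this kind were known for hyperbolic barriers, whose parameter on a homogeneous cone may have to be $2^{r-1}$. We also prove that the sum of a $C^2$ function $f$ over the eigenvalues is convex for every homogeneous cone if and only if $f'$ is operator monotone.

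**Key words.** Optimal self-concordant barrier, homogeneous cone, Siegel cone, spectral shift function, regular barrier, operator monotone function.

## 1. Introduction

This paper determines how the optimal barriers for a homogeneous cone $K$ and its dual $K^*$ behave along a line. The primal barrier $F_K$ is due to Güler and Tunçel [1]. Shevchenko [2] verified its self-concordance by computing three Taylor coefficients, and found a recursion for its Fenchel dual $F_K^*$. We obtain all the coefficients at once, as moments of a function that counts negative pivots.

Throughout, a *cone* is a nonempty open convex cone in $\mathbb R^n$ containing no line. It is *homogeneous* if its linear automorphisms act transitively on it. We write $D^kF(x)[h]$ for the $k$th derivative of $t\mapsto F(x+th)$ at $0$, and put $\|h\|_x=(D^2F(x)[h])^{1/2}$.

**Definition 1.1.** A convex $C^3$ function $F:K\to\mathbb R$ is a *$\theta$-normal barrier* if it tends to infinity at $\partial K$, satisfies $F(tx)=F(x)-\theta\log t$ for $t>0$, and satisfies $|D^3F(x)[h]|\le2\|h\|_x^3$.

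Iteration bounds for interior-point methods are proportional to $\sqrt\theta$ [3]. For a homogeneous cone, the least possible $\theta$ is the rank $r$ [1].

Definition 1.1 controls steps with $\|h\|_x<1$. Longer steps are measured by
$$\lambda_+=\inf\{\lambda:\lambda x-h\in K\},\qquad \lambda_-=\sup\{\lambda:h-\lambda x\in K\},\qquad |h|_x=\max\{\lambda_+,-\lambda_-\}.\tag{1}$$
We have $\lambda_-\le\lambda_+$, and $x+th\in K$ exactly when both numbers $1+t\lambda_\pm$ are positive.

Suppose that $K$ is the hyperbolicity cone of a polynomial $P$ of degree $d$, and $F=-\log P$. Then $h$ has real eigenvalues $\lambda_+=\lambda_1\ge\dots\ge\lambda_d=\lambda_-$ relative to $x$, and
$$F(x+th)=F(x)-\sum_i\log(1+t\lambda_i).\tag{2}$$
This formula underlies Güler's analysis of hyperbolic barriers [4]. It gives
$$|D^kF(x)[h]|\le(k-1)!\,|h|_x^{k-2}\|h\|_x^2\le(k-1)!\,\|h\|_x^k,\qquad k\ge3.\tag{3}$$
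Nesterov and Nemirovskii [5] call a barrier *$\kappa$-regular* if
$$|D^4F(x)[h]|\le\kappa(\kappa+1)\,|h|_x^2\,\|h\|_x^2.$$
They use regularity of a barrier and of its conjugate to justify long steps. By (3), hyperbolic barriers are 2-regular.

Every homogeneous cone is a hyperbolicity cone [4]. However, the least degree of a defining polynomial exceeds the rank already for the five-dimensional Vinberg cone [6], and it can reach $2^{r-1}$ [7]. For the optimal barrier, $e^{-F_K}$ is in general only a rational function, and (2) fails. It is therefore natural to ask whether one must choose between the optimal parameter and estimates like (3). We know of no earlier treatment of this question. The following weakening of (2) shows that no choice is needed.

**Definition 1.2.** Let $\theta\ge1$. A $C^\infty$ function $F:K\to\mathbb R$ is *$\theta$-spectral* if, for all $x\in K$ and $h\in\mathbb R^n$, there is a measurable function $\nu$ such that, almost everywhere,
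$$\nu=\theta\ \text{ on }(-\infty,\lambda_-),\qquad 1\le\nu\le\theta-1\ \text{ on }(\lambda_-,\lambda_+),\qquad \nu=0\ \text{ on }(\lambda_+,\infty),\tag{4}$$
and, whenever $x+th\in K$,
$$F(x+th)=F(x)-\int_{\mathbb R}\frac{t\,\xi(\lambda)}{1+t\lambda}\,d\lambda,\qquad \xi:=\nu-\theta\,\mathbf 1_{(-\infty,0)}.\tag{5}$$

In (2), $\nu(\lambda)$ is the number of eigenvalues greater than $\lambda$. Definition 1.2 does not ask $\nu$ to be monotone. The function $\xi$ is a spectral shift function in the sense of Krein [8]; see also Kerov [9].

In Section 2, we prove that $F_K$ is $r$-spectral. Section 3 treats $F_K^*$ and the universal barrier through a theorem on functions that are operator convex along lines. He, Saunderson and Fawzi [10] used this hypothesis to prove ordinary self-concordance. Section 4 derives sharp bounds on derivatives of all orders and a long-step estimate.

Section 5 concerns Davis's theorem [11], by which a convex function summed over the eigenvalues is convex. Bauschke, Güler, Lewis and Sendov [12] extended it to hyperbolic polynomials. We find the $C^2$ functions for which it holds on all homogeneous cones. Section 6 gives the extremal examples and an application to the quantum relative entropy barrier of Fawzi and Saunderson [13].

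## 2. Eigenvalues for the Primal Optimal Barrier

We first recall the primal recursion. Homogeneity plays no part in the proofs of this section.

**Definition 2.1.** Let $C$ be a cone, and let $B$ be a symmetric bilinear map on $\mathbb R^p$, $p\ge0$, with $B(u,u)\in\overline C\setminus\{0\}$ for $u\ne0$. The *Siegel cone* of $C$ and $B$ is
$$SC(C,B)=\{(x,u,t):\ t>0,\ x-B(u,u)/t\in C\}.\tag{6}$$

Up to isomorphism, a homogeneous cone of rank $r$ arises from $\mathbb R_{++}$ by $r-1$ such steps, with forms $B$ that are equivariant under transitive groups [14, 1]. We regard each homogeneous cone as given with such a construction. Its optimal barrier is defined by $F_{\mathbb R_{++}}=-\log$ and
$$F_{SC(C,B)}(x,u,t)=F_C\bigl(x-B(u,u)/t\bigr)-\log t.\tag{7}$$

**Definition 2.2.** For $\mathbb R_{++}$, the only *pivot* of a real or complex number is the number itself. For $SC(C,B)$, the pivots of a real or complex point $(x,u,t)$ are the pivots of $x-B(u,u)/t$, followed by $t$. They are defined if no division by zero occurs.

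Here $B$ is extended complex bilinearly. The pivots $\chi_1,\dots,\chi_r$ are real rational functions, homogeneous of degree one. A real point lies in $K$ if and only if its pivots are defined and positive. Moreover, $F_K=-\sum_j\log\chi_j$.

**Theorem 2.1.** *Let $K$ be obtained from $\mathbb R_{++}$ by $r-1$ steps (6). Then $F_K$ is $r$-spectral, and $\nu(\lambda)$ is the number of negative pivots of $\lambda x-h$.*

The proof uses two lemmas. For homogeneous cones, the first goes back to Gindikin's analysis in tube domains [15]. The second is the classical exponential representation of a Pick function [8, 9].

**Lemma 2.1.** *On $\mathbb R^n+iK$, all pivots are defined and have positive imaginary parts.*

*Proof.* The claim is clear for $\mathbb R_{++}$. Let a complex point $(x,u,t)$ have imaginary part $(x'',u'',t'')\in SC(C,B)$, so that $t''>0$. Put $a=u''/t''$. The vector $w=u-ta$ is real, and
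$$B(u,u)/t=B(w,w)/t+2B(w,a)+tB(a,a).$$
Therefore
$$\operatorname{Im}\bigl(x-B(u,u)/t\bigr)=\bigl(x''-B(u'',u'')/t''\bigr)+\frac{t''}{|t|^2}B(w,w)\in C,$$
and induction applies. □

**Lemma 2.2.** *Let $\sigma$ be real, let $\rho$ be a finite positive measure with compact support in $\mathbb R$, and let*
$$\varphi(z)=z-\sigma-\int\frac{d\rho(b)}{z-b}.\tag{8}$$
*Then $\nu_\varphi(\lambda)=\pi^{-1}\lim_{\varepsilon\downarrow0}\arg\varphi(\lambda+i\varepsilon)\in[0,1]$ exists almost everywhere. Off the support of $\rho$, it equals $1$ where $\varphi<0$ and $0$ where $\varphi>0$. For small real $t\neq0$,*
$$\log\bigl(-t\,\varphi(-1/t)\bigr)=\int\frac{t\,\bigl(\nu_\varphi-\mathbf 1_{(-\infty,0)}\bigr)(\lambda)}{1+t\lambda}\,d\lambda.\tag{9}$$

*Proof.* The function $\varphi$ maps the upper half-plane into itself. Thus $L(z)=\log\varphi(z)-\log z$ is holomorphic there and has bounded imaginary part. By Fatou's theorem, $\operatorname{Im}L$ is the Poisson integral of its boundary values $\pi(\nu_\varphi-\mathbf 1_{(-\infty,0)})$, which have compact support. Hence $L(z)$ and
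$$\int\frac{(\nu_\varphi-\mathbf 1_{(-\infty,0)})(\lambda)}{\lambda-z}\,d\lambda$$
have the same imaginary part. Both vanish at infinity, so they are equal. Letting $z\to-1/t$ gives (9). □

*Proof of Theorem 2.1.* Fix $x\in K$ and $h$, and put $\varphi_j(z)=\chi_j(zx-h)/\chi_j(x)$. By Lemma 2.1, this real rational function maps the upper half-plane into itself. Its poles are therefore real and simple, with negative residues. Since $\varphi_j(z)/z\to1$ at infinity, it has the form (8) with $\rho$ finitely supported.

No $\varphi_j$ vanishes identically. So for all but finitely many real $\lambda$, the pivots of $\lambda x-h$ are defined and nonzero, and $\nu=\sum_j\nu_{\varphi_j}$ counts the negative ones.

If $\lambda>\lambda_+$, then $\lambda x-h\in K$ and all pivots are positive. If $\lambda<\lambda_-$, then $\lambda x-h\in-K$ and all are negative. In between, the point lies in neither $K$ nor $-K$, so both signs occur. This proves (4).

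Finally, $\chi_j(x+th)/\chi_j(x)=-t\varphi_j(-1/t)$. Summing (9) over $j$ gives (5) for small $t$. Both sides of (5) are analytic on the interval where $x+th\in K$, so they agree on all of it. □

**Definition 2.3.** When $\nu$ is a step function, the *eigenvalues* of $h$ relative to $x$ are its jump points $\lambda_1>\dots>\lambda_N$. Their *multiplicities* are $m_i=\nu(\lambda_i-0)-\nu(\lambda_i+0)$.

In these terms, Theorem 2.1 says that $\lambda_1=\lambda_+$, $\lambda_N=\lambda_-$, the $m_i$ are integers, and
$$F_K(x+th)=F_K(x)-\sum_{i=1}^Nm_i\log(1+t\lambda_i),\qquad \sum_{i=1}^N m_i=r,\qquad 1\le\sum_{i=1}^{l}m_i\le r-1\quad(1\le l<N).\tag{10}$$
The two equations in (10) determine the eigenvalues and their multiplicities. Negative multiplicities do occur; see Example 6.2.

## 3. Spectral Barriers for Dual Siegel Cones and Other Epigraphs

The dual Siegel construction passes to an epigraph, and we treat it in that generality.

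A function on an interval is *operator monotone* (respectively, *operator convex*) if it is monotone (respectively, convex) in the semidefinite order on symmetric matrices of every size with spectrum in that interval. We quote the theorems of Loewner and of Bendat and Sherman; see [16, 17].

**Lemma 3.1.** *Let $J$ be an open interval and $c\in J$. A function $g$ is operator monotone on $J$ if and only if*
$$g(\lambda)=g(c)+\int\frac{\lambda-c}{1+b(\lambda-c)}\,d\rho(b),\tag{11}$$
*and operator convex on $J$ if and only if*
$$g(\lambda)=g(c)+g'(c)(\lambda-c)+\int\frac{(\lambda-c)^2}{1+b(\lambda-c)}\,d\rho(b).\tag{12}$$
*In both cases $\rho$ is a finite positive measure on the compact interval of those $b$ for which $1+b(\lambda-c)>0$ on $J$. Operator monotonicity is also equivalent to the existence of an analytic continuation of $g$ to the upper half-plane with nonnegative imaginary part.*

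**Definition 3.1** ([10])**.** A function on an open convex set is *operator convex along lines* if its restriction to every line is operator convex.

**Theorem 3.1.** *Let $F$ be $\theta$-spectral on a cone $C$. Let $g:C\times\mathbb R^p\to\mathbb R$, $p\geq 0$, be $C^\infty$, positively homogeneous of degree one, and operator convex along lines. Assume that*
$$\widehat C=\{(y,v,s):\ y\in C,\ s>g(y,v)\}$$
*contains no line. Then, for every $w\ge1$, the function $F(y)-w\log(s-g(y,v))$ is $(\theta+w)$-spectral on $\widehat C$.*

*Proof.* Put $\chi(y,v,s)=s-g(y,v)$. Fix $x=(y,v,s)\in\widehat C$ and a direction $h$ with first component $\eta$. Let $\ell_\pm$ and $\nu_C$ be the objects in (1) and (4) for $y$, $\eta$ and $C$. Then $\lambda_-\le\ell_-\le\ell_+\le\lambda_+$.

Choose $c\in[\ell_-,\ell_+]$. The function $t\mapsto-\chi(x+t(h-cx))$ is operator convex on the interval where $1+t(\ell_\pm-c)>0$. By (12), there are $\gamma\in\mathbb R$ and a finite positive measure $\rho$ on $[\ell_-,\ell_+]$ with
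$$\frac{\chi(x+t(h-cx))}{\chi(x)}=1+\gamma t-\int\frac{t^2\,d\rho(b)}{1+t(b-c)}.$$
For real $z\notin[\ell_-,\ell_+]$, substitute $t=-1/(z-c)$ and multiply by $z-c$. The right side becomes the function (8) with $\sigma=c+\gamma$. By homogeneity,
$$\chi(x)\varphi(z)=\begin{cases}\chi(zx-h),&z>\ell_+,\\ -\chi(h-zx),&z<\ell_-.\end{cases}\tag{13}$$
The function $\varphi$ is strictly increasing on each of these half-lines. By (13), it is positive on $(\lambda_-,\ell_-)$ and $(\lambda_+,\infty)$, and negative on $(-\infty,\lambda_-)$ and $(\ell_+,\lambda_+)$. Hence $\nu=\nu_C+w\nu_\varphi$ takes the following values.

| Interval | $(-\infty,\lambda_-)$ | $(\lambda_-,\ell_-)$ | $(\ell_-,\ell_+)$ | $(\ell_+,\lambda_+)$ | $(\lambda_+,\infty)$ |
|---|---|---|---|---|---|
| $\nu$ | $\theta+w$ | $\theta$ | in $[1,\theta+w-1]$ | $w$ | $0$ |

Since $\theta,w\ge1$, this is (4) with parameter $\theta+w$. By (13), $\chi(x+th)/\chi(x)=-t\varphi(-1/t)$ for small $t\ne0$. So (9) gives (5) near $t=0$, and analyticity gives it on the whole interval. □

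The dual of $SC(C,B)$ is $\{(y,v,s):y\in C^*,\ s>\langle U(y)^{-1}v,v\rangle\}$. Here $U(y)$ is defined by $\langle U(y)u,u\rangle=\langle B(u,u),y\rangle$ and is positive definite on $C^*$.

Let $F^*(y)=\sup_x\{-\langle x,y\rangle-F(x)\}$ be the Fenchel dual, and let $u_K(x)=\log\int_{K^*}e^{-\langle x,y\rangle}dy$ be the universal barrier. In the homogeneous case, Theorems 3.3 and 3.2 of [2] give, up to additive constants,
$$F^*_{SC(C,B)}=F_C^*(y)-\log\bigl(s-\langle U(y)^{-1}v,v\rangle\bigr),\tag{14}$$
$$u_{SC(C,B)^*}=u_{C^*}(y)-\tfrac12\log\det U(y)-\bigl(\tfrac p2+1\bigr)\log\bigl(s-\langle U(y)^{-1}v,v\rangle\bigr).\tag{15}$$
The middle term of (15) appears in [2] as $\log|\det\bar g|$, where $\bar g^{\,*}U(y)\bar g$ is a fixed matrix.

**Corollary 3.1.** *Let $K\subset\mathbb R^n$ be homogeneous of rank $r$. Then $F_K^*$ is $r$-spectral with an integer-valued step function $\nu$, so it satisfies (10). The universal barrier $u_K$ is $n$-spectral.*

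*Proof.* Consider a line $(y,v)+t(\eta,\zeta)$. After a congruence, we may assume that $U(y)=I$ and $U(\eta)=\operatorname{diag}(b_i)$. Along this line, $\langle U^{-1}v,v\rangle$ equals
$$\sum_i\frac{(v_i+t\zeta_i)^2}{1+tb_i}=(\text{an affine function of }t)+\sum_i\frac{t^2(\zeta_i-b_iv_i)^2}{1+tb_i}.\tag{16}$$
This has the form (12) with a finitely supported measure. Theorem 3.1 therefore applies to (14), and $\nu_\varphi$ is a step function with values $0$ and $1$. Induction proves the first claim.

The numbers $b_i$ lie in $[\ell_-,\ell_+]$, because $U$ is positive definite on $C^*$. Adding $-\frac12\log\det U$ to a $\theta$-spectral function on $C^*$ adds $\frac12\#\{i:b_i>\lambda\}$ to $\nu$, so the sum is $(\theta+p/2)$-spectral. By Theorem 3.1, each step (15) thus preserves spectrality and raises the parameter by $p+1$, which is the increase in dimension. Every homogeneous cone is the dual of a homogeneous cone [14], and the second claim follows. □

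## 4. Self-Concordance of All Orders and Long Steps

We now prove the substitute for (3). For $k\ge3$ and $\theta\ge2$, put
$$c_{k,\theta}=\max_{0\le a\le1}\frac{1+(\theta-2)(1-a^k)}{1+(\theta-2)(1-a^2)}.\tag{17}$$
Since $1-a^k\le\frac k2(1-a^2)$, we have $1\le c_{k,\theta}<k/2$.

**Theorem 4.1.** *Let $F$ be $\theta$-spectral with $\theta\ge2$. Then $F$ is a $\theta$-normal barrier, and for all $x\in K$ and $h\in\mathbb R^n$:*

(a) $|D^kF(x)[h]|\le(k-1)!\,\|h\|_x^k$ *for $k\ge3$;*

(b) $|D^kF(x)[h]|\le(k-1)!\,c_{k,\theta}\,|h|_x^{k-2}\|h\|_x^2$ *for $k\ge3$;*

(c) $|h|_x^k\le D^kF(x)[h]/(k-1)!\le2(\theta-1)|h|_x^k$ *for even $k\ge2$.*

*In particular, these bounds hold with $\theta=r$ for $F_K$ and $F_K^*$ when $K$ is homogeneous of rank $r\ge2$. For each $r\geq 2$, there is a homogeneous cone of rank $r$ on which every one of them is attained by $F_K$ with some $h\ne0$.*

*Proof.* Expanding the integrand of (5) in powers of $t$, we obtain $D^kF(x)[h]=(-1)^kk!\int\lambda^{k-1}\xi\,d\lambda$ and
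$$F(x+th)-\sum_{j=0}^{k-1}\frac{t^j}{j!}D^jF(x)[h]=(-t)^k\int\frac{\lambda^{k-1}\xi(\lambda)}{1+t\lambda}\,d\lambda.\tag{18}$$
By (4), $\lambda\xi(\lambda)\ge0$. Moreover, $\xi\ge1$ on $(0,\lambda_+)$, $\xi\le-1$ on $(\lambda_-,0)$, and $\xi=0$ elsewhere; either interval may be empty. Hence
$$\frac{D^kF(x)[h]}{(k-1)!}=M_k^-+(-1)^kM_k^+,\qquad M_k^\pm:=k\int_0^\infty\lambda^{k-1}|\xi(\pm\lambda)|\,d\lambda.\tag{19}$$
In particular, $F$ is convex and $\|h\|_x^2=M_2^++M_2^-$.

Replacing $\nu(\lambda)$ by $\theta-\nu(-\lambda)$ exchanges $M_k^+$ and $M_k^-$ and preserves the form of (4). In (a) and (b) it is thus enough to estimate $M_k^+$. This quantity vanishes if $\lambda_+\le0$; otherwise we scale $h$ so that $\lambda_+=1$.

(a) Put $A=2\int_0^1\lambda(\xi-1)\,d\lambda\ge0$, so that $M_2^+=1+A$. Then
$$M_k^+=1+k\int_0^1\lambda^{k-1}(\xi-1)\,d\lambda\le1+\tfrac k2A\le(M_2^+)^{k/2}.$$
The claim follows from $(M_2^+)^{k/2}+(M_2^-)^{k/2}\le\|h\|_x^k$.

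(b) Put $c=c_{k,\theta}$ and $q(\lambda)=k\lambda^{k-1}-2c\lambda$. We must show that $\int_0^1q\xi\le0$. Since $c<k/2$, there is $a\in(0,1)$ such that $q<0$ on $(0,a)$ and $q>0$ on $(a,1)$.

If $\lambda_-\le a$, then $\xi\ge1$ on $(0,a)$ and $\xi\le\theta-1$ on $(a,1)$. By (17),
$$\int_0^1q\xi\le\int_0^1q+(\theta-2)\int_a^1q=\bigl[1+(\theta-2)(1-a^k)\bigr]-c\bigl[1+(\theta-2)(1-a^2)\bigr]\le0.$$
If $\lambda_->a$, then $\xi=\theta$ on $(0,a)$ and $\xi\le\theta$ on $(a,1)$. In this case $\int_0^1q\xi\le\theta(1-c)\le0$.

Undoing the scaling, we have $M_k^\pm\le c\,|h|_x^{k-2}M_2^\pm$. Adding these two inequalities gives (b).

(c) The lower bound holds because $|\xi|\ge1$ on $(0,|h|_x)$ or on $(-|h|_x,0)$. If $\lambda_-\le0\le\lambda_+$, then $|\xi|\le\theta-1$, so each $M_k^\pm$ is at most $(\theta-1)|h|_x^k$. Otherwise one of them vanishes, and the other is at most $\theta|h|_x^k\le2(\theta-1)|h|_x^k$.

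It remains to check Definition 1.1. Taking $h=x$ in (5) gives logarithmic homogeneity. As $x+h$ tends to a boundary point, $\lambda_-\to-1$, and (18) with $k=2$ gives
$$F(x+h)-F(x)-DF(x)[h]\ge\int_{\lambda_-}^0\frac{-\lambda}{1+\lambda}\,d\lambda\to\infty.$$
Together with (a) for $k=3$, this shows that $F$ is $\theta$-normal. The cases of equality are exhibited in Example 6.2. □

**Remark 4.1.** For $k=4$, the maximum in (17) is attained at $a^2=\sqrt{\theta-1}/(1+\sqrt{\theta-1})$ and equals $2a^2$. The sharp fourth-order bound in rank $r$ is therefore
$$0\le D^4F(x)[h]\le\frac{12\sqrt{r-1}}{1+\sqrt{r-1}}\;|h|_x^2\,\|h\|_x^2.$$
Thus $F_K$ and $F_K^*$ are always 3-regular, and no number smaller than 3 works for all ranks.

Since both barriers are regular, the long-step idea of [5] becomes available with the optimal parameter. Write $F=F_K$, and measure the distance to the primal-dual central path by
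$$\Psi(x,s)=F(x)+F^*(s)+r\log(\langle x,s\rangle/r)+r.$$
At a point of the path, $s=-\mu\nabla F(x)$ with $\mu>0$. The predictor direction $(\Delta x,\Delta s)$ at this point satisfies $\mu\nabla^2F(x)\Delta x+\Delta s=-s$ and $\langle\Delta x,\Delta s\rangle=0$.

**Corollary 4.1.** *Let $K$ be homogeneous of rank $r\ge2$, let $(x,s)$ lie on the central path, and put $T=1/\max\{|\Delta x|_x,|\Delta s|_s\}$. If $0<\beta<1$ and $0\le\alpha\le\beta\,T^{1/2}r^{-1/4}$, then $(x+\alpha\Delta x,s+\alpha\Delta s)\in K\times K^*$ and*
$$\Psi(x+\alpha\Delta x,\ s+\alpha\Delta s)\le\frac{\beta^4}{2(1-\beta)}.$$

*Proof.* We may scale $s$ and $\Delta s$ so that $\mu=1$. Put $H=\nabla^2F(x)$, $p=\Delta x$ and $q=H^{-1}\Delta s$. Logarithmic homogeneity gives $Hx=s$ and $\langle x,s\rangle=r$. Hence $p+q=-x$, $\langle Hp,q\rangle=0$ and $\|p\|_x^2+\|q\|_x^2=r$.

Differentiating the identity $\nabla F^*(-\nabla F(x))=-x$ twice shows that $\|\Delta s\|_s=\|q\|_x$ and $D^3F^*(s)[\Delta s]=D^3F(x)[q]$. By Theorem 4.1(c), $T\ge r^{-1/2}$. Thus $\alpha/T\le\beta$, and the new point lies in $K\times K^*$.

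Let $\psi(\alpha)=F(x+\alpha p)+F^*(s+\alpha\Delta s)$. Then $\psi(0)=-r$ and $\psi'(0)=\psi''(0)=r$. The trilinear form $D^3F(x)$ satisfies $D^3F(x)[x,\cdot,\cdot]=-2H$. The factorization $p^3+q^3=(p+q)(p^2-pq+q^2)$ therefore gives $\psi'''(0)=2r$.

Apply (18) with $k=4$ to both barriers, using $2\int\lambda\xi\,d\lambda=\|h\|_x^2$. We get
$$\psi(\alpha)+r\le r\Bigl(\alpha+\frac{\alpha^2}2+\frac{\alpha^3}3\Bigr)+\frac{\alpha^4r}{2T^2(1-\beta)}.$$
The inner product of the new points is $r(1-\alpha)$, so $\alpha<1$. Adding $r\log(1-\alpha)\le-r(\alpha+\alpha^2/2+\alpha^3/3)$ completes the proof. □

Up to the factor $\beta$, the admissible step is the geometric mean of the short step $r^{-1/2}$ and the distance $T$ to the boundary along the predictor line. It has order $r^{-1/4}$ when $T$ has order one. We do not claim a better worst-case iteration bound.

## 5. Convex Functions of the Eigenvalues

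Let $K$ be homogeneous with barrier $F=F_K$, fix $e\in K$, and take eigenvalues relative to $e$. For an open interval $J$, the set $\Omega_J$ of all $h$ with $\lambda_\pm\in J$ is open and convex. For example, $\Omega_{(0,\infty)}=K$.

**Definition 5.1.** For $f:J\to\mathbb R$ and $h\in\Omega_J$, put $\operatorname{Tr}f(h)=\sum_im_if(\lambda_i)$.

For positive definite matrices with $e=I$, this is the usual trace $\operatorname{tr}f(h)$, which is convex whenever $f$ is [11]. Negative multiplicities change the answer.

**Theorem 5.1.** *Let $f\in C^2(J)$. The function $\operatorname{Tr}f$ is convex on $\Omega_J$ for every homogeneous cone $K$ and every $e\in K$ if and only if $f'$ is operator monotone on $J$. In that case, $\operatorname{Tr}f$ is $C^\infty$ and operator convex along lines.*

*Proof.* Suppose that $f'$ is operator monotone, and fix $c\in J$. Integrating (11) gives
$$f(\lambda)=f(c)+f'(c)(\lambda-c)+\int\frac{b(\lambda-c)-\log(1+b(\lambda-c))}{b^2}\,d\rho(b).$$
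The eigenvalues of $\tilde h=h-ce$ are $\lambda_i-c$. By (10),
$$\operatorname{Tr}f(h)=rf(c)-f'(c)DF(e)[\tilde h]+\int\frac{F(e+b\tilde h)-F(e)-b\,DF(e)[\tilde h]}{b^2}\,d\rho(b).\tag{20}$$
At $b=0$, the last integrand means $\frac12\|\tilde h\|_e^2$. It is jointly smooth in $(b,h)$, and $b$ ranges over a compact interval, so $\operatorname{Tr}f$ is smooth.

Formula (18) with $k=2$ has the form (12), because $\lambda\xi\ge0$. Hence $F$ is operator convex along lines. By (20), so is $\operatorname{Tr}f$.

Conversely, suppose that $\operatorname{Tr}f$ is always convex. The cone $\mathbb R_{++}$ shows that $f''\ge0$. Let $X$ be a symmetric matrix with spectrum in $J$, and obtain $Y$ by deleting its last row and column. By Example 6.1, the function $m\operatorname{tr}f(X)-(m-1)\operatorname{tr}f(Y)$ is convex in $X$ for every $m\ge1$.

Divide by $m$ and let $m\to\infty$. Summing the result over successive deletions, we find that
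$$X\mapsto\operatorname{tr}f(X)-\operatorname{tr}f(Y)\quad\text{is convex for every leading principal block }Y\text{ of }X.\tag{21}$$
Property (21) survives the addition of $\varepsilon\lambda^2$ to $f$, and operator monotonicity survives pointwise limits. We may therefore assume that $f''>0$.

Fix $c\in J$ and put $\gamma(\lambda)=(f'(\lambda)-f'(c))/(\lambda-c)$, a positive continuous function on $J$. Let $A$ be symmetric with spectrum in $J$. The Daleckii–Krein formula for derivatives of matrix functions [16] gives
$$\frac{d^2}{d\alpha^2}\Big|_{\alpha=0}\operatorname{tr}f\begin{pmatrix}c&\alpha w^T\\ \alpha w&A\end{pmatrix}=2\,w^T\gamma(A)w.$$
Let $A_{11}$ be a leading block of $A$, and split $w=(w_1,w_2)$ accordingly. By (21), $w^T\gamma(A)w\ge w_1^T\gamma(A_{11})w_1$. Minimizing over $w_2$ and inverting, we get
$$\bigl(\gamma(A)^{-1}\bigr)_{11}\preceq\gamma(A_{11})^{-1}.$$
Now take $A=\frac12\begin{pmatrix}P+Q&P-Q\\P-Q&P+Q\end{pmatrix}$, which is orthogonally similar to $P\oplus Q$. The last inequality becomes
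$$\tfrac12\bigl(\gamma(P)^{-1}+\gamma(Q)^{-1}\bigr)\preceq\gamma\bigl(\tfrac12(P+Q)\bigr)^{-1}.$$
Thus $-1/\gamma$ is operator convex. Apply (12) to it and divide by $\lambda-c$. For some real $\sigma$,
$$-\frac1{f'(\lambda)-f'(c)}=-\frac1{\gamma(c)(\lambda-c)}+\sigma+\int\frac{\lambda-c}{1+b(\lambda-c)}\,d\rho(b).$$
The right side is holomorphic in the upper half-plane and has strictly positive imaginary part there. Hence $f'$ has an analytic continuation with the same property, and it is operator monotone by Lemma 3.1. □

The last part of this proof, from the inequality for $\gamma$ onward, is the link between strongly operator convex and operator monotone functions studied by Brown and Uchiyama [18].

By Theorem 5.1, $\operatorname{Tr}(h\log h)$ and $\operatorname{Tr}h^p$ with $1\le p\le2$ are convex on every homogeneous cone. For each $p>2$ and each $p<0$, the function $\operatorname{Tr}h^p$ fails to be convex on some homogeneous cone.

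Coey, Kapelevich and Vielma [19] constructed barriers over symmetric cones for the functions with operator monotone derivative. Their construction extends as follows.

**Corollary 5.1.** *Let $K$ be homogeneous of rank $r$, and let $f'$ be operator monotone on $(0,\infty)$. Then*
$$F_K(x)-\log\tau-\log\bigl(s-\tau\operatorname{Tr}f(x/\tau)\bigr)$$
*is $(r+2)$-spectral, and hence an $(r+2)$-normal barrier, on the cone $\{(x,\tau,s):x\in K,\ \tau>0,\ s>\tau\operatorname{Tr}f(x/\tau)\}$.*

*Proof.* The function $F_K(x)-\log\tau$ is $(r+1)$-spectral by Theorem 2.1. By Theorem 3.1, it suffices to show that $\tau\operatorname{Tr}f(x/\tau)$ is operator convex along lines.

By homogeneity, we may consider a line $(x+th,1+t\beta)$. On it the function equals $(1+t\beta)\operatorname{Tr}f(x+t'(h-\beta x))$, where $t'=t/(1+t\beta)$. Insert the representation (12) in the variable $t'$. The identity
$$(1+t\beta)\frac{t'^{\,2}}{1+bt'}=\frac{t^2}{1+(b+\beta)t}$$
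turns it into a representation (12) in the variable $t$. □

## 6. Some Examples

The first two examples supply the cones used in Theorems 5.1 and 4.1. The third shows that Theorem 4.1 reaches beyond homogeneous cones.

**Example 6.1.** *(Matrices with a common block)*

Let $K_{d,m}$ be the cone of tuples $(Y,v_1,s_1,\dots,v_m,s_m)$, with $Y$ symmetric of order $d$, such that
$$X_i=\begin{pmatrix}Y&v_i\\v_i^T&s_i\end{pmatrix}\succ0,\qquad i=1,\dots,m.$$
It is homogeneous under the congruences $X_i\mapsto G_iX_iG_i^T$, where the $G_i$ are invertible lower triangular matrices with a common leading block of order $d$.

We have $K_{0,m}=\mathbb R^m_{++}$. Taking Schur complements with respect to $t=Y_{11}$ exhibits $K_{d,m}$ as $SC(K_{d-1,m},B)$. The $i$th block of $B(u,u)$ is $u_iu_i^T$, where $u_i$ is the rest of the first column of $X_i$. This form is equivariant under the congruences above. So the rank is $d+m$, and (7) gives
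$$F=-\sum_{i=1}^m\log\det X_i+(m-1)\log\det Y.$$
Let $e$ be the point with all $X_i=I$. Comparing with (10), we obtain
$$\operatorname{Tr}f=\sum_{i=1}^m\operatorname{tr}f(X_i)-(m-1)\operatorname{tr}f(Y).\tag{22}$$
On the subspace $X_1=\dots=X_m$, this is the function used in the proof of Theorem 5.1.

**Example 6.2.** *(The extremal cones)*

The cone $K_{1,r-1}$ has rank $r$; for $r=3$ it is the Vinberg cone. Let $\lambda_-\le a\le\lambda_+$. Choose $h$ so that all its $2\times2$ blocks have eigenvalues $\lambda_\pm$ and upper left entry $a$. By (22), the numbers $\lambda_+,a,\lambda_-$ have multiplicities $r-1$, $-(r-2)$ and $r-1$, which are added if two of the numbers coincide. Thus
$$\frac{(-1)^kD^kF(e)[h]}{(k-1)!}=(r-1)(\lambda_+^k+\lambda_-^k)-(r-2)a^k.$$
All the bounds of Theorem 4.1 are attained on this cone:

- In (b), take $\lambda_-=0$, $\lambda_+=1$, and a maximizer $a$ of (17).
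- In the upper bound of (c), take $\lambda_\pm=\pm1$ and $a=0$.
- In (a) and the lower bound of (c), take instead the coordinate direction of $s_1$. Along it, $F(e+th)=-\log(1+t)$.

The estimate (b) concerns the direction of motion only. Let $h$ be the direction from the second item, and let $h'$ be the coordinate direction of $Y$. Then $|h|_e=\|h'\|_e=1$ and $\|h\|_e^2=2(r-1)$, while the mixed derivative is $D^3F(e)[h,h,h']=-2(r-1)$. Hence no bound of the form $|D^3F(x)[h,h,h']|\le c\,|h|_x\|h\|_x\|h'\|_x$ holds with $c$ independent of the rank.

**Example 6.3.** *(Quantum relative entropy)*

For positive definite Hermitian matrices $X,Y$ of order $d$, put $g(X,Y)=\operatorname{tr}X(\log X-\log Y)$. Let $U_\tau$ be the operator $Z\mapsto\tau XZ+(1-\tau)ZY$. Expansion in eigenbases of $X$ and $Y$ gives the known formula [20]
$$g(X,Y)=\operatorname{tr}(X-Y)+\int_0^1(1-\tau)\,\bigl\langle U_\tau^{-1}(X-Y),\,X-Y\bigr\rangle\,d\tau.$$
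The operator $U_\tau$ is positive definite and depends linearly on $(X,Y)$. By (16), $g$ is operator convex along lines.

The function $-\log\det X-\log\det Y$ is $2d$-spectral by (2). Theorem 3.1 now shows that
$$-\log\det X-\log\det Y-\log\bigl(s-g(X,Y)\bigr)$$
is $(2d+1)$-spectral. Fawzi and Saunderson [13] proved that this barrier is self-concordant with optimal parameter. By Theorem 4.1, it is also 3-regular and satisfies inequality (a) for every order $k\ge3$.
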